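# Robotic Valve Turning: Sharp Limits on Misalignment Correction Using Torque-Scheduled Admittance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gripper can align itself with a valve by yielding to the reaction torque while it turns. For the quasi-static model and control law of Kumar et al., we determine how fast alignment can be when the admittance is a nonnegative continuous function of the torque magnitude. Over a turn of $T$ radians, a constant admittance shrinks the linearized worst-case error by a factor no better than $e^{-T}$. We prove that, as $T\to\infty$, the least worst-case misalignment over all schedules is $\exp(-(\frac14+o(1))T^2)$. If the commanded speed must be nondecreasing in the torque, it is $\exp(-(\sqrt{2/(27\pi)}+o(1))T^{3/2})$. If one unrestricted schedule must serve for every $T$, the constant $\frac14$ becomes $\frac18$. Each lower bound is matched by an explicit schedule. The results hold for the full nonlinear model, with exact torque measurements and any fixed bound below $90^\circ$ on the initial misalignment.

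## I. INTRODUCTION

A valve has limited travel, so a robot that corrects its grasp while turning has a limited angle in which to do it. Golani et al. [2] related the reaction torque of a two-finger grasp to its axial misalignment. Kumar et al. [1] fed this torque back through a constant rotational admittance, gave a Lyapunov analysis of uniform asymptotic stability, and tested the law in simulation and on hardware. They proposed a state-dependent admittance as the next step. The torque magnitude reveals only the component of the misalignment along the line joining the fingers. We ask how much can be gained by scheduling the admittance on this signal.

Seen from the fingers, the closed loop is a perturbation of the oscillator
$$y''+F(y')+y=0,\tag{1}$$
in which the schedule plays the role of the friction law $F$. Among linear laws, critical damping gives the best decay exponent, namely one per radian.

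Faster decay is known when the damping has more information. Ghisi et al. [3] obtained any prescribed decay, after a quarter period, from a coefficient that pulsates in time. Ruderman [4] used both position and velocity, and reported convergence that is quadratic on a logarithmic scale. Grushkovskaya et al. [5] used gains that grow logarithmically as the full state shrinks to obtain practical hyperexponential stabilization of nonholonomic systems. For friction that depends on velocity alone, Amann and Díaz [6] and Vázquez [7] found special orbits that stop in finite time. A controller must handle every initial condition, however, and we know of no earlier determination of the best worst-case decay in eq. 1.

This paper determines that decay, with sharp leading constants, for both the valve model and eq. 1. The obstruction is that a large admittance can hold the torque near zero while the unobserved component of the error persists. Our schedules pay for this stall only once. In particular, no schedule aligns all initial conditions exactly within a fixed travel. Laws that use memory, a clock or the direction of the torque to set the admittance are outside our scope.

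Section II sets up the model. Section III states the theorem and proves the lower bounds. Sections IV and V construct the schedules. We use the following notation.

The *travel* $t=\theta-\theta(0)$ is the angle turned by the gripper. A prime denotes $d/dt$, and durations are measured in travel. An *arc* is the restriction of a solution to an interval. A number $r_0\in(0,1)$ is fixed throughout. The constants $C$, and those in $O(\cdot)$, depend only on $r_0$.

## II. METHODOLOGY

### A. Valve Interaction Model [1], [2]

The valve frame $(\mathbf x_V,\mathbf y_V,\mathbf z_V)$ is fixed. The gripper axis is a unit vector $\mathbf z_G$ with $\mathbf z_G\cdot\mathbf z_V>0$, and
$$\mathbf y_G=\frac{\mathbf z_G\times\mathbf x_V}{\|\mathbf z_G\times\mathbf x_V\|},\qquad \mathbf x_G=\mathbf y_G\times\mathbf z_G,\qquad \mathbf u=\cos\theta\,\mathbf x_G+\sin\theta\,\mathbf y_G .$$
Springs of stiffness $k$ join the fingers $\mathbf p_G\pm r_G\mathbf u$ to the valve points $\pm r_V\boldsymbol\nu$. The valve rests at the minimum of the strain energy, so $\boldsymbol\nu$ is the normalized projection of $\mathbf u$ onto the valve plane. In the sum of the two moments the offset $\mathbf p_G$ cancels, leaving
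$$\boldsymbol\tau_G=K\,\boldsymbol\nu\times\mathbf u,\qquad K=2kr_Gr_V .$$

We describe the error by
$$x=\mathbf z_V\cdot\mathbf u,\qquad y=\mathbf z_V\cdot(\mathbf z_G\times\mathbf u),\qquad r=\sqrt{x^2+y^2}.$$
Then $r$ is the sine of the misalignment angle, and $\|\boldsymbol\tau_G\|=K|x|$.

### B. Torque-Scheduled Control Law

The gripper spins at a constant rate $\omega^G>0$, and its axis obeys
$$\dot{\mathbf z}_G=-\beta(\|\boldsymbol\tau_G\|)\,\boldsymbol\tau_G\times\mathbf z_G .\tag{2}$$
Constant $\beta$ gives the law of [1]. We allow every continuous $\beta:(0,\infty)\to[0,\infty)$ whose commanded speed $\tau\beta(\tau)$ tends to zero with $\tau$. Equivalently,
$$F(x)=\frac{K}{\omega^G}\,\beta(K|x|)\,x$$
is any continuous odd function with $xF(x)\ge0$. We call $F$ a *schedule*. It is *monotone* if it is nondecreasing, that is, if a larger torque never commands a smaller speed.

Appendix A shows that eq. 2 becomes
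$$x'=y-(1+e_1)F(x),\qquad y'=-(1+e_2)x,\tag{3}$$
where $e_1,e_2$ depend on the state and on $\theta$. For $r\le\frac12$,
$$|e_1|\le2r^2,\qquad |e_2|\le2r|F(x)| .\tag{4}$$
For all $r<1$,
$$0\le-r'\le\bar F(r),\qquad \bar F(\rho):=\max_{[0,\rho]}F .\tag{5}$$

These relations are unchanged under $(x,y)\mapsto(-x,-y)$, and we use this symmetry freely. For $x\ne0$ we put $q=y/x$ and $\sigma=-x'/x$, so that
$$\sigma=(1+e_1)\frac{F(x)}x-q,\qquad q'=\sigma q-(1+e_2).\tag{6}$$

### C. Worst-Case Misalignment

Let $W_F(T)$ be the supremum of $r(T)$ over all solutions with $r(0)\le r_0$ and all initial phases $\theta(0)$. Uniqueness of solutions is not assumed. The definition and Peano's existence theorem give the following.

**Continuation principle.** If $\varepsilon>W_F(T)$, every arc in $\varepsilon\le r\le r_0$ lasts less than $T$. It can therefore be continued backward to $r=r_0$ and forward to $r=\varepsilon$, and the continued arc still lasts less than $T$.

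## III. CONVERGENCE ANALYSIS

**Theorem 1.** *For the closed loop in eq. 2, the following hold as $T\to\infty$.*

*(i) Over all schedules,*
$$\inf_F W_F(T)=\exp\Big(-\frac{T^2}{4}+O(T\log T)\Big).$$

*(ii) Some fixed schedule satisfies $W_F(T)\le\exp(-T^2/8+O(T\log T))$. No fixed schedule satisfies $W_F(T)\le e^{-\kappa T^2}$ for all large $T$ with $\kappa>1/8$.*

*(iii) Over monotone schedules,*
$$\inf_F W_F(T)=\exp\Big(-\sqrt{\frac{2}{27\pi}}\;T^{3/2}+O(T^{11/8}\log T)\Big).$$

The proofs also apply with $e_1=e_2=0$. The theorem thus holds for eq. 1 as well, with $r^2=y^2+y'^2$. In this section we prove the three lower bounds on $W_F$.

### A. Large Admittance Causes a Stall

**Lemma 1.** *Let $0<Y\le\min(\bar F(\rho),\frac14)$. Every solution starting at $(0,(1-3Y^2)Y)$ satisfies $r(t)\ge\rho$ for*
$$0\le t\le(1-5Y^2)\frac Y\rho-1 .$$

*Proof.* Let $x_*\le\rho$ be the first positive point with $F(x_*)=Y$. At $x=x_*$, eqs. 3 to 5 give
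$$x'\le(1-3Y^2)Y-(1-2Y^2)Y<0 .$$
At $x=0$ we have $x'=y$. So $0\le x\le x_*$ while $y>0$, and then $|e_2|\le2Y^2$. Hence $y(t)\ge(1-3Y^2)Y-(1+2Y^2)\rho t$, which gives the claim. ∎

For large $T$ it follows that
$$\bar F(\rho)<2T\rho\qquad\text{whenever } W_F(T)<\rho\le T^{-2}.\tag{7}$$
Otherwise Lemma 1 with $Y=2T\rho$ would give $W_F(T)\ge\rho$.

### B. Lower Bound in (i)

We show that, for large $T$, every schedule satisfies
$$W_F(T)\ge\tfrac12\,T^{-3}e^{-(T+2)^2/4}.\tag{8}$$
We may assume $W_F(T)<T^{-2}$. Take any $\varepsilon$ strictly between these two numbers. Let $b$ be the maximum of $\bar F(\rho)/\rho$ on $[\varepsilon,T^{-2}]$, and let $\rho$ attain it. Then $b<2T$ by eq. 7, and $r'\ge-br$ for $\varepsilon\le r\le T^{-2}$ by eq. 5.

If $b\le2$, a solution starting at $r=T^{-2}$ gives $\log(T^{-2}/\varepsilon)\le2T\le(T+2)^2/4$.

If $b>2$, apply Lemma 1 with $Y=b\rho\le2/T$. The stall lasts at least $b-2$. Continue it in both directions. The part before it lasts at least $b^{-1}\log(T^{-2}/(b\rho))$, and the part after it at least $b^{-1}\log(\rho/\varepsilon)$. The total is less than $T$, so
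$$\log\frac{T^{-2}}{b\varepsilon}\le b(T+2-b)\le\frac{(T+2)^2}4 .$$
In both cases $\varepsilon$ is at least the right side of eq. 8. Now let $\varepsilon\downarrow W_F(T)$. ∎

### C. Lower Bound in (ii)

Suppose $W_F(T)\le e^{-\kappa T^2}$ for all large $T$, with $\kappa>0$. Put $T_s=\sqrt{s/\kappa}+1$, so that $W_F(T_s)<e^{-s}$ for large $s$. By eq. 7,
$$A=\limsup_{s\to\infty}\frac{e^s\bar F(e^{-s})}{\sqrt s}$$
is finite. For every $A_1>A$, eq. 5 shows that going from $r_0$ to $e^{-s}$ takes at least $(2/A_1-o(1))\sqrt s$. It also takes less than $T_s$, so $A>0$.

Along a sequence attaining the upper limit, apply Lemma 1 with $\rho=e^{-s}$ and $Y=\bar F(\rho)$. The stall starts at radius $e^{-s+O(\log s)}$ and lasts $(A-o(1))\sqrt s$. Continuing it backward gives
$$\kappa^{-1/2}\ge A+\frac2A\ge2\sqrt2 ,$$
so $\kappa\le1/8$. ∎

### D. Lower Bound in (iii)

Let $F$ be monotone. Put
$$\varepsilon=2W_F(T),\qquad L=\log(1/\varepsilon),\qquad N=\lfloor L/T\rfloor,\qquad \rho_j=e^{-jT}.$$
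Here $L$ is finite by eq. 8, and we may assume $N\ge20$. The index $j$ will range over $4\le j\le N-3$. Let $S\le T$ be the supremum of the durations of arcs contained in one of the annuli $\rho_{j+3}\le r\le\rho_{j-1}$.

We first remove $e_1$ and $e_2$. By mollification, choose a smooth odd nondecreasing $G$ with $|G-F|\le\varepsilon^3$ on $[-1,1]$. By eq. 7, $G(x)\le3T\max(x,\varepsilon)$ for $0\le x\le T^{-2}$. Solutions of
$$x'=y-G(x),\qquad y'=-x$$
will be called *reference solutions*. Their radius is also nonincreasing.

If $r\le\rho$ and $\varepsilon\le\rho\le T^{-2}$, this vector field differs from that of eq. 3 by at most $9T\rho^3$. Since $G$ is monotone, the distance between a true and a reference solution grows at most at that rate. So two such solutions with a common initial point in $r\le\rho_{j-1}$ stay within
$$9T^2\rho_{j-1}^3\le\rho_{j+4}\tag{9}$$
of each other for a travel $T$. True arcs in the annuli above last less than $T$. It follows that *every reference arc in $\rho_{j+2}\le r\le\rho_{j-1}$ lasts at most $S$.*

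**Lemma 2.** *Along a reference arc of duration $D$ in $\rho_{j+1}/2\le r\le\rho_j$, the quantity $\log r$ falls by at most $\Lambda(D+2)$, where*
$$\Lambda=\sqrt{S/(2\pi)}+CT^{3/8}\log T .$$

*Proof.* Put $\delta=T^{-1/8}$ and $h=\pi/2-2\delta$. For $x\neq0$,
$$-(\log r)'=\frac{q+\sigma}{1+q^2}\le\frac12+\max(\sigma,0).\tag{10}$$
A *run* is a maximal interval on which $x\ne0$ and $\sigma>\delta$. Outside the runs, $-(\log r)'\le1$.

*1) A run needs a quarter turn to gain speed.* Take $x>0$ on the run, and put $p=G(x)-y=\sigma x$. Monotonicity gives
$$p'=-\frac{dG}{dx}\,p+x\le x,\qquad\text{hence}\qquad \sigma'\le1+\sigma^2 .\tag{11}$$
A run that starts after the beginning of the arc starts with $\sigma=\delta$. Since $(\arctan\sigma)'\le1$, it has $\sigma\le1/\delta$ during its first $h$ units. Remove these initial parts. At most $1+D/h$ intervals remain.

On a run, $q'=\sigma q-1$ is negative when $q\le0$. Each remaining interval therefore consists of a *core* with $q\ge-1$, followed by a tail with $q<-1$. Either may be empty. On a tail, $|y|$ increases and $r\le\sqrt2|y|$, so $\log r$ falls by less than one.

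Fix a core $[t_0,t_1]$ of length $\ell$. On it $-x\le y<G(x)$, so $r\le4T\max(x,\varepsilon)$. Consequently $x>\rho_{j+2}$ and $\delta\le\sigma\le4T$.

*2) A fast core has a slow companion.* Let $(\tilde x,\tilde y)$ be the reference solution starting at $(x(t_0),G(x(t_0)))$. Its radius is at most $4T\rho_j\le\rho_{j-1}$. The equation for $p$ in eq. 11 shows that $\tilde x$ strictly decreases while it is positive. It reaches $x(t_1)$, since otherwise $\tilde y\to-\infty$.

Let $\tilde t(t)$ be the time at which $\tilde x=x(t)$, and set
$$d=\tilde y(\tilde t(t))-y(t),\qquad \eta=d/p,\qquad \xi=d/x=\sigma\eta .$$
We have $\eta(t_0)=1$. Afterwards $0<\eta<1$, because reference orbits do not cross and $\tilde x'<0$. Differentiation gives
$$\tilde t'=\frac1{1-\eta},\qquad (\log d)'=-\frac1{\sigma(1-\eta)},\qquad \xi'=\sigma^2\eta+1-\tilde t' .\tag{12}$$

At time $\tilde t(t_1)$ we have $\tilde y\ge(\xi(t_1)-1)x(t_1)$. From then on $0<\tilde x\le x(t_1)$ while $\tilde y>0$. If $\xi(t_1)>2$, the companion thus keeps $\tilde y\ge x(t_1)$ for a further $\xi(t_1)-2$ units. In either case $\tilde t(t_1)+\xi(t_1)\le S+2$. Integrating the last identity in eq. 12 yields
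$$\int_{t_0}^{t_1}\sigma^2\eta\,dt\le S+2 .\tag{13}$$

*3) Little is gained where $\eta$ is far from one.* Let $J$ be a component of $\{\eta<1-\delta\}$. On $J$, eqs. 11 and 12 give
$$(\log\xi)'\ge\sigma-\delta^{-2},\qquad (\log\eta)'\ge-2\delta^{-2}.$$
At the start of $J$ we have $\eta=1-\delta$, so $\xi\ge\delta/2$. Always $\xi\le4T$. Therefore
$$\int_J\sigma\,dt\le\log(8T/\delta)+\delta^{-2}|J| .$$

If $\eta$ drops below $1-2\delta$ on $J$, then $|J|\ge\delta^3/2$. These components together contribute at most $C\delta^{-3}\ell\log T$ to $\int\sigma\,dt$. On the rest of the core $\eta\ge1-2\delta$. By Cauchy–Schwarz and eq. 13, the rest contributes at most
$$\sqrt{\frac{\ell(S+2)}{1-2\delta}}\le(\ell+h)\sqrt{\frac{S+2}{4h(1-2\delta)}}\le(\ell+h)\Big(\sqrt{\frac S{2\pi}}+C\delta\sqrt T\Big).$$
The numbers $\ell+h$ sum to at most $D+h$ over all cores. Adding the contributions in eq. 10 proves the lemma. ∎

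By eq. 9 and Lemma 2, a true solution that goes from $\rho_j$ to $\rho_{j+1}$ in travel $D$ has $T-1\le\Lambda(D+2)$.

Take an arc of duration at least $S-1$ from the definition of $S$, and continue it in both directions. The added parts cross at least $N-10$ of the intervals $[\rho_{j+1},\rho_j]$. Hence
$$(N-10)(T-1-2\Lambda)\le\Lambda(T-S+1).$$
Since $\Lambda=O(\sqrt T)$, this gives $N=O(\sqrt T)$, and then
$$L\le(T-S)\sqrt{S/(2\pi)}+O(T^{11/8}\log T).$$
The main term is largest at $S=T/3$, where it equals $\sqrt{2/(27\pi)}\,T^{3/2}$. ∎

## IV. THE NOTCHED SCHEDULE

Both of our constructions equal $3x$ outside a small neighborhood of zero. They share the following facts, proved in Appendix B.

**Lemma 3.** *There is $a_0>0$, depending only on $r_0$, with the following property. If a schedule satisfies $|F(x)-3x|\le a\le a_0$ for all $x$, then $r\le Ca$ after a travel $C\log(1/a)$. From then on:*

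*(a) An arc from radius $r_1$ to radius $r_2$ on which $F(x)=3x$ lasts at most $C+C\log(r_1/r_2)$.*

*(b) A solution with $xy\le0$ reaches $x=0$ within three units.*

*(c) If $F(x)/x\ge3$ and $q=2$, then $q'>0$.*

### A. Construction

The gain will be large except in narrow notches. The observed error $x$ can descend through a notch only when the unobserved error $y$ is much smaller than $x$. This keeps $-y'/y\approx x/y$ large.

Write $s=\log(1/x)$ for $x>0$. For $s\ge s_0$, choose a gain profile as follows:

- For (i), take $b(s)=T/2$ and $s_0=4\log T$.
- For (ii), take $b(s)=\sqrt{2s}$, with $s_0$ a large constant. Gains with this growth appear in [5].

Extend $b$ by the constant $b_0=b(s_0)$ for $s<s_0$. In both cases $b_0$ is large, $0\le db/ds\le1/b$, and $e^{-s}\le b^{-4}$ for $s\ge s_0$. In particular, shifting $s$ by $O(\log b)$ changes $b$ by less than one.

Put $s_{j+1}=s_j+1/b(s_j)$ and $x_j=e^{-s_j}$. The *notches* are the intervals $|s-s_j|\le b(s_j)^{-6}$ for $j\ge0$. The first begins at $s_*=s_0-b_0^{-6}$. Let $F(x)=\gamma(s)x$, where $\gamma$ is any smooth function with $1/(b-6)\le\gamma\le b$ and
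$$\gamma(s)=\begin{cases}3,&s\le s_*,\\ 1/(b(s_j)-6),&s=s_j,\\ b(s),&s>s_*\text{ outside the notches.}\end{cases}$$

Lemma 3 applies with $a=2b_0e^{-s_0}$. After a travel $O(s_0)$ we have $r\le Cb_0e^{-s_0}$, and eq. 4 then gives
$$|e_1|,|e_2|\le b(\log(1/r))^{-5}.\tag{14}$$
Indeed, for $r\ge e^{-s_0}$ both $r$ and $|F|$ are $O(b_0^{-3})$. For smaller $r$ we have $r\le b^{-4}$ and $|F|\le br$.

### B. Travel Estimate

Define
$$I(\rho)=\int_0^{\log(1/\rho)}\frac{ds}{b(s)-9}.$$
We show that every solution reaches $r\le e^{-L}$ within a travel
$$I(e^{-L})+b(L)+O(s_0).\tag{15}$$
We follow the solution only while $r\ge e^{-L}$. Unless stated otherwise, $b$ means $b(s)$.

*1) Shallow arcs are fast.* Call an arc *shallow* if $s\ge s_*$ and $0\le q\le1/(b-5)$ on it. By eqs. 6 and 14, such an arc has $s'=\sigma\ge b^{-2}$ in the notches and $s'\ge b-1$ elsewhere.

A notch thus costs at most $3b^{-4}$ in travel. It is followed by a gap of $s$-length about $1/b$. Across that gap, weakening $dt/ds\le1/(b-1)$ to $1/(b-2)$ leaves a surplus of about $b^{-3}$. This pays for every notch except possibly the last. The same count works with the weight $b-2$, so
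$$\int dt\le\int\frac{ds}{b-2}+1,\qquad \int(b-2)\,dt\le\int ds+4b_{\rm in}^{-3},\tag{16}$$
where $b_{\rm in}$ is the value of $b$ at the start of the arc.

*2) Capture.* Call the solution *captured* once, up to sign, it has either $x=0$ and $y>0$, or $s\ge s_*$ and $q\ge1/(b-5)$.

Before capture it goes through at most three stages. It may spend $O(\log b_0)$ in $s<s_*$, by Lemma 3(a). It may then follow a shallow arc, on which $r\le2x$. Finally, once $xy\le0$, it is captured within three units. By eq. 16, the travel up to any radius $r$ before capture is at most $I(r)+O(s_0)$.

*3) After capture, $y>0$ and $q\ge1/(b-4)$.* Entering $s<s_*$ requires $\sigma\le0$, hence $q>2$. Lemma 3(c) preserves $q>2$ there. So any later excursion below $q=1/(b-5)$ begins as a shallow arc with $q=1/(b_{\rm in}-5)$.

While $q\ge1/(b-4)$ on this arc, eq. 6 gives $(\log q)'\ge s'-(b-2)$. By eq. 16,
$$q\ge\frac{\exp(-4b_{\rm in}^{-3})}{b_{\rm in}-5}>\frac1{b_{\rm in}-4}\ge\frac1{b-4}.$$
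The boundary $q=1/(b-4)$ is therefore never reached.

*4) The stall.* Let $r_1$ be the radius at capture, and let $b_1=b(\log(1/r_1))\le b(L)$. For $0<x\le r_1$,
$$F(x)\le b_1x+\frac{x\log(r_1/x)}{b_1}\le b_1x+\frac{r_1}{2b_1}.$$
As long as $q>b_1+4$ during the first unit after capture, we have $y\ge r_1/2$, and hence
$$(x/y)'\ge1-(1+e_1)F(x)/y\ge1/b_1 .$$
So $q\le b_1+4$ within one unit. If $s<s_*$ at that moment, wait $O(\log b_0)$ more until $s=s_*$, where $q\le4$.

Let $s_j$ be the first notch center greater than the current $s$. Then $s_j-s\le1/(b_1-1)$, so $y\le(b_1+6)x_j$. While $x\ge x_j$ we have $y'\le-(1-b_1^{-5})x_j$. Since $y$ stays positive, $s$ reaches $s_j$ within $b_1+7$ units.

*5) Descent.* When $s$ first reaches this or any later center $s_j$, we have $\sigma\ge0$. Thus
$$y\le\frac{(1+e_1)x_j}{b(s_j)-6}.$$
Until $s$ reaches $s_{j+1}$, $y$ decreases and $x\ge x_je^{-1/b(s_j)}$. It follows that
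$$-(\log y)'=\frac{1+e_2}q\ge b(s_j)-8\ge b(\log(1/y))-9 .$$
The last inequality uses $\log(1/y)\le s_j+O(\log b)$, from step 3.

So $I(y)$ increases at rate at least one, starting from at least $I(r_1)$. Step 3 also gives $r\le by$, hence $I(y)\le I(r)+1$. Adding steps 2, 4 and 5 proves eq. 15.

For profile (i), eq. 15 equals
$$\frac{L}{T/2-9}+\frac T2+O(\log T),$$
which is at most $T$ for $L=T^2/4-CT\log T$. For profile (ii), it equals $2\sqrt{2L}+O(\log L)$, which is at most $T$ for $L=T^2/8-CT\log T$. This completes (i) and (ii). ∎

## V. THE STAIRCASE SCHEDULE

### A. Construction

A monotone schedule cannot have notches. Instead we alternate a quarter turn of rotation with a phase of strong damping. Ghisi et al. [3] produce such an alternation with a clock. Here steep steps in $F$ supply the timing.

Let $B$ be large, and put
$$b=B+\frac1B,\qquad m=e^{-\pi B/2},\qquad w=m^2,\qquad \delta=B^{-1/2},\qquad x_j=m^{j+3}\quad(j\ge0).$$
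By the intermediate value theorem there is $\lambda=1+O(B^{-2})$ with
$$\lambda-\sqrt{1-\lambda^2/b^2}-\frac{\lambda}{bB}=(1+\delta)m .\tag{17}$$

On $[x_{j+1},x_j]$, measure $x$, $y$ and $F$ in units of $x_j$, and define $F$ in three pieces.

| Piece | Range of $x$ | $F(x)$ |
|---|---|---|
| riser | $[m,(1+w)m]$ | affine, from $\lambda m$ to $b(1+w)m$ |
| ramp | $[(1+w)m,\lambda/b]$ | $bx$ |
| tread | $[\lambda/b,1]$ | $\lambda$ |

A last affine riser on $[x_0,(1+w)x_0]$ joins this graph to $F(x)=3x$. The odd extension is a monotone Lipschitz schedule with $F(x)/x\le b$.

By Lemma 3 and eq. 4, after a travel $O(B)$ we have $r\le Cx_0$ and $|e_1|,|e_2|\le m^5$. We consider only later times. In units of $x_j$, put
$$\zeta=\lambda-y,\qquad R^2=x^2+\zeta^2,\qquad d=y-x/B .$$
On the tread, and on the riser $[1,1+w]$ next to it,
$$x'=-\zeta-(F-\lambda)+O(m^4),\qquad \zeta'=x+O(m^4).\tag{18}$$
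On the ramp,
$$x'=d-Bx+O(m^4),\qquad d'=-d/B+O(m^4).\tag{19}$$
Also $\sigma\ge B-2$ at points of a ramp with $q\le2$.

### B. Travel Estimate

A *passage* is a maximal interval on which, up to sign, $x\ge0$ and $y>0$. During a passage, $y$ decreases through the levels $y_j=(\lambda+w)x_j$. The crossing of $y_j$ is *left*, *central* or *right* according as $x$ is then below, in or above $[x_j,(1+w)x_j]$.

*1) Only the first crossing can be left, and then it occurs within $\pi$ units.* For $x\le x_j$ and $y\ge y_j$ we have $x'>y-y_j\ge0$. So before a left crossing of $y_j$, the whole passage has $x<x_j$. There the vector $(x,y-y_j)$ lies in the first quadrant and turns clockwise at rate at least $\frac12$. This lasts at most $\pi$, during which $y$ falls by at most $4x_j<y_{j-1}-y_j$.

*2) The wait for any crossing is at most $\pi B^2/2+O(B)$.* We have $(x/y)'\ge1-(1+m^5)b\,x/y$. After one unit, therefore, $x/y\ge1/(b+1)$, and $y$ decays at exponential rate at least $1/(b+2)$. The next level is reached by the time $y$ has been multiplied by $m$.

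*3) After a central or right crossing of $y_j$, the next crossing occurs within $\pi+O(\delta)$ units, or within $O(1)$ if $j=0$.* Work in units of $x_j$, and follow the solution until that next crossing.

If the crossing of $y_j$ is right and $j\ge1$, the solution spends at most $2/B$ in $x\ge B$, because $y\le\lambda+w$. It spends $O(B^{-1}\log B)$ on the part $1+w\le x\le B$ of the preceding ramp. If $j=0$, it spends at most two units in $x\ge1+w$. So we may start from $1\le x\le1+w$ and $\zeta\ge-w$. The solution cannot exit to the right, since $x'<0$ at $x=1+w$.

On the riser $R\ge1$, and on the tread $R'=O(m^4)$. By eq. 18, the polar angle of $(x,\zeta)$ starts at or above $-w$ and increases at rate at least $1-O(bw)$. Within $\pi/2+O(bw)$ units the solution thus enters the ramp, with $R\ge1-O(m^4)$. By eq. 17, it then has $d\le(1+2\delta)m$.

Eq. 19 preserves this bound and gives $x'\le2m-Bx$. As $e^{-B\pi/2}=m$, the solution reaches $x=(1+w)m$ within $\pi/2$ more units. There $y\le(1+3\delta)m$. By step 1, $x\ge m$ until the crossing, which therefore takes at most $4\delta$ more.

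*4) A right crossing is preceded, within $O(1)$ units, either by a right crossing of the previous level or by the start of the passage at a point with $x>0$.* Follow the solution backward from a right crossing of $y_{j+1}$, in units of $x_j$. Stop if the start of the passage is met. We describe the case where the crossing is on the ramp. If it lies farther right, the argument starts at the corresponding later stage.

On the ramp, $q<2$ persists backward by Lemma 3(c). So $x$ increases to $\lambda/b$ within two units. By eq. 19, at that point
$$d\le(\lambda+w)me^{2/B}+O(m^4)\le(1+\delta/2)m .$$
Eq. 17 now gives $\zeta>0$ and $R^2\ge1+\delta m/2$. These two bounds also hold if the crossing itself is on the tread.

By eq. 18, the solution crosses the tread backward within two units and arrives at $x=1$ with $\zeta\ge\sqrt{\delta m}/2$. On the riser, $x'\le-\zeta/2$ and $|d(\zeta^2)/dx|\le8$. Since $w\ll\delta m$, the riser is crossed within one unit and $\zeta$ stays positive. The solution then remains in $x>1+w$ while $y\le y_j$, because $x'<0$ on the boundary. It reaches $y_j$ within two more units, at a right crossing.

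For a right crossing of $y_0$, Lemma 3(c) shows that $q<2$ and $x>(1+w)x_0$ at all earlier times of the passage. This lasts $O(1)$, because $y\le Cx_0$.

*5) Summation.* A passage can end only at a point with $y=0$ and $x>0$, since $r'\ge-br$. Its last crossings are then right. By step 4, all its crossings are right and it began with $x>0$. By Lemma 3(b), the next passage begins at $x=0$ within three units, and so never ends. There are thus at most two passages.

By steps 1, 3 and 4, the long wait of step 2 occurs at most once in total. It comes just before or just after the first crossing of a passage whose first crossing is not right. Apart from $O(1)$ units, all other waits are at most $\pi+O(\delta)$.

Finally, consider a part of a passage from radius $r_1$ to radius $r_2$. Once $y\le r_2/2$ we have $x\ge r_2/2$, so at most two units remain. Hence only $\log(r_1/r_2)/\log(1/m)+O(1)$ waits need be counted. Every solution therefore reaches $r\le e^{-L}$ within a travel
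$$\big(2+O(B^{-1/2})\big)\frac LB+\frac{\pi B^2}2+O(B).$$
With $B=\sqrt{2T/(3\pi)}$, this is at most $T$ for $L=\sqrt{2/(27\pi)}\,T^{3/2}-CT^{5/4}$. This completes (iii). ∎

## VI. CONCLUSIONS

We have determined how far the control law of [1] can be accelerated by scheduling its admittance on the torque magnitude. The least travel that guarantees a misalignment $e^{-L}$ is asymptotically $2\sqrt L$. For monotone schedules it is $3(\pi/2)^{1/3}L^{2/3}$. A constant admittance needs at least $L-O(1)$ in the linearized model.

The optimal schedules have very fine features, and their guarantees are asymptotic and assume exact, continuous measurement. We make no claim about their behavior on hardware. The corresponding limits under sensor noise and sampling remain open.

## APPENDIX

### A. Control Law in Terms of $(x,y)$

Put $\mathbf v=\mathbf z_G\times\mathbf u$, $c=\sqrt{1-r^2}$ and $g=c/\sqrt{1-x^2}$, so that $c\le g\le1$. Then
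$$\mathbf z_V=x\mathbf u+y\mathbf v+c\,\mathbf z_G,\qquad \boldsymbol\nu=\frac{\mathbf z_V-x\mathbf u}{\sqrt{1-x^2}},\qquad \boldsymbol\tau_G=-\frac{Kx\,(c\,\mathbf v-y\,\mathbf z_G)}{\sqrt{1-x^2}} .$$
Hence $\|\boldsymbol\tau_G\|=K|x|$, and eq. 2 reads $\mathbf z_G'=gF\,\mathbf u$.

With $z_1=\mathbf z_G\cdot\mathbf x_V$ we have $\mathbf x_V=\sqrt{1-z_1^2}\,\mathbf x_G+z_1\mathbf z_G$. Differentiating and taking the $\mathbf y_G$ component gives
$$\mathbf x_G'\cdot\mathbf y_G=-\mu gF,\qquad \mu=\frac{z_1\sin\theta}{\sqrt{1-z_1^2}},\qquad |\mu|\le\frac rc .$$
Consequently
$$\mathbf u'=(1-\mu gF)\mathbf v-gF\,\mathbf z_G,\qquad \mathbf v'=-(1-\mu gF)\mathbf u .$$
Taking $\mathbf z_V$ components gives eq. 3, with
$$e_1=gc-1+\mu gy,\qquad e_2=-\mu gF,\qquad rr'=-gc\,xF(x).$$
Eqs. 4 and 5 follow from $1-r^2\le gc\le1$, $|\mu g|\le r/\sqrt{1-x^2}$ and $|y|\le r\sqrt{1-x^2}$.

The gripper frames are exactly the products $R_x(\phi_1)R_y(\phi_2)$ of coordinate rotations with $|\phi_i|<\pi/2$. Their third row, $(-\cos\phi_1\sin\phi_2,\ \sin\phi_1,\ \cos\phi_1\cos\phi_2)$, parameterizes the open hemisphere. So for each $\theta$, the pair $(x,y)$ is a smooth coordinate system that ranges over the whole open unit disc.

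### B. Proof of Lemma 3

For $F(x)=3x$, the system is smooth and autonomous in $(x,y,\theta\bmod2\pi)$ on the compact forward invariant set $r\le r_0$. By LaSalle's principle [8], every solution approaches the largest invariant set on which $r'=0$. On that set $x\equiv0$, and hence $y=x'\equiv0$. So $r\to0$, uniformly by Dini's theorem. Given a small $r_1>0$, Gronwall's inequality now provides $T_1$ and $a_0$ such that $W_F(T_1)\le r_1$ whenever $|F(x)-3x|\le a_0$.

For $r\le r_1$, eq. 3 is the Hurwitz system $x'=y-3x$, $y'=-x$, with a perturbation of size $O(r^3+a)$. Fix $r_1$ small enough. A quadratic Lyapunov function then gives
$$r(t_1+t)\le C\big(e^{-t/C}r(t_1)+a\big)\qquad(t_1\ge T_1).$$
This proves the first assertion. On an arc where $F(x)=3x$ the term $a$ is absent, which proves (a).

Decrease $a_0$ so that $r\le Ca$ implies $|e_1|,|e_2|\le1/10$. For $q\le0$, eq. 6 gives $q'\le-q^2-\frac12$. Thus $q$ reaches $-\infty$ within $\pi/\sqrt2<3$ units, which proves (b). In case (c), eq. 6 gives $q'\ge2(2.7-2)-1.1>0$. ∎

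## REFERENCES

[1] A. Kumar, S. H. Turlapati, G. Golani, Y. Lin, R. N. Banavar, and D. Campolo, "Robotic valve turning: Axial misalignment correction using reaction torque feedback," arXiv:2609.24413, 2026.

[2] G. Golani, S. H. Turlapati, L. Yang, M. Z. Bin Ariffin, and D. Campolo, "Robotic valve turning: Axial misalignment estimation from reaction torques," in *Proc. IEEE/RSJ IROS*, 2024, pp. 5275–5280.

[3] M. Ghisi, M. Gobbino, and A. Haraux, "The remarkable effectiveness of time-dependent damping terms for second order evolution equations," arXiv:1506.06915, 2015.

[4] M. Ruderman, "Optimal nonlinear damping control of second-order systems," arXiv:2003.05670, 2020.

[5] V. Grushkovskaya, M. Hraničková, and A. Zuyev, "Hyperexponential stabilization of nonholonomic systems by oscillating controls," arXiv:2611.15324, 2026.

[6] H. Amann and J. I. Díaz, "A note on the dynamics of an oscillator in the presence of strong friction," *Nonlinear Analysis*, vol. 55, 2003.

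[7] J. L. Vázquez, "The nonlinearly damped oscillator," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 9, pp. 231–246, 2003.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
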